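# State Reduction for Random Linear Network Coding in Acyclic Finite-buffer Networks, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which occupancy variables must be tracked in the large-field Markov model of Random Linear Network Coding (RLNC) with finite buffers. Torabkhani, Vellambi, Beirami and Fekri stated a reduction of this model for layered networks. We give an explicit reduction for every acyclic network. When all buffers hold at least two packets, it is the unique smallest set of occupancy variables that works for arbitrary buffer contents. We also show that the earlier reduction is valid for a layered network if and only if no relay has two incoming links. If the $n$ relays lie on a path or a ring and start empty, $n^2-n+1$ variables suffice, however the source and destination are attached. Finally, we bound from below the number of states of every exact deterministic model, for a fixed network with a single source link or a single destination link, as the common buffer size $m$ grows. Among layered networks with at least two relay layers, the worst case is $\Theta(m^{2^n-2})$ states.

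## I. Introduction

Random linear network coding lets a relay with a small buffer operate without feedback. The relay mixes each arriving packet into its buffer and transmits random combinations of what it holds. Lun *et al.* [1] introduced and analyzed this scheme. For line networks, Vellambi, Torabkhani and Fekri [2] gave an exact Markov chain with one variable per relay. For general networks, Haeupler, Kim and Médard [3] proved that over a large field the scheme attains the min-cut of a time-expanded graph. That graph grows with time, so it does not itself provide a finite-state model.

A finite-state model for acyclic networks was given by Torabkhani, Vellambi, Beirami and Fekri [4]. With $n$ relays, it has $2^n-1$ occupancy variables $b_S$, one for each nonempty set $S$ of relays. Theorem 1 of [4], whose proof is omitted there, concerns layered networks. It states that one need only track those $S$ for which every relay outside $S$ can reach the destination while avoiding $S$. We know of no later improvement of this statement and of no lower bound for such reductions.

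In this paper, we correct the statement, extend it to all acyclic networks, and determine how far it can be taken. Throughout, we work in the large-field limit used in [4].

- Theorem 1 gives an explicit sufficient family of variables for every acyclic network. If all buffers hold at least two packets, every family that suffices for arbitrary buffer contents contains this one.
- Theorem 2 shows that the family of [4] suffices for a layered network exactly when every relay has one incoming link. Otherwise it fails for all buffer sizes, on states reachable from empty buffers. In particular, it fails on Network 1 of [4].
- Theorem 3 reduces the number of variables to $n^2-n+1$ when the relays lie on a path or a ring and start empty. For some such layered networks, the family of [4] has exponential size.
- Theorem 4 gives large-buffer lower bounds for every exact deterministic model, whatever variables it uses, when the source or the destination has a single link. For a layered star, the bound matches Theorem 1.

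Some of our tools have antecedents in the study of cuts. Krauthgamer and Rika obtained storage lower bounds by varying terminal cut values independently [5]. They also showed that, in an undirected planar graph with terminals on one face, all terminal cuts decompose into cuts of intervals [6]. Theorem 3 uses a similar decomposition, although our graphs are directed and the source and destination can make them nonplanar. Other borrowed ideas are credited where they occur.

The rest of the paper is arranged as follows. Section II defines the problem, and Section III develops the tools for following and steering the buffers. Section IV presents the reductions and Section V the lower bounds. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Setup and Challenges

The network is an acyclic directed graph without parallel links, with source $s$, destination $d$ and relays $[n]=\{1,\dots,n\}$. Every relay lies on an $s$–$d$ path. Relay $v$ has $m_v\ge1$ buffer slots, and $m(T)=\sum_{v\in T}m_v$. The source has an unlimited supply of packets, and the destination keeps everything it receives. We write $T^c=[n]\setminus T$, $T+v=T\cup\{v\}$ and $T-v=T\setminus\{v\}$.

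A node transmits a uniformly random $\mathbb F_q$-combination of its packets. A receiving relay adds an independent uniformly random multiple of the packet to each slot. An event holds *whp* if its probability tends to one as $q\to\infty$.

In each epoch, link $e$ independently erases its packet with probability $\varepsilon_e\in(0,1)$. The successful transmissions are processed in a fixed order of the links. A *word* is a finite sequence of successful links. Every word has positive probability, since it can occur with one success per epoch.

Let $H_k$ be the set of nodes at hop distance $k$ from $d$. The network is *layered* if every link goes from some $H_k$ to $H_{k-1}$. This is the class $\mathcal N$ of [4].

Let $\mathcal V(T)$ be the span of the packets stored in $T\subseteq[n]$, and let $\mathcal V_d$ be the span of those at $d$. Define

$$f(T)=\dim\big(\mathcal V(T)+\mathcal V_d\big).$$

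This function is submodular and satisfies

$$0\le f(T+v)-f(T)\le m_v. \tag{1}$$

The occupancy variables of [4], with the destination's packets taken into account, are

$$b_{T^c}=f([n])-f(T).$$

A *state* is the function $f$ of some buffer contents, up to an additive constant. It is *reachable* if some word produces it whp from empty buffers. A *delivery* is an increase of $f(\emptyset)$ by one.

We index variables by the destination side of the cut, so tracking $T$ means tracking $b_{T^c}$. Since $b_\emptyset=0$, we include $[n]$ in every family at no cost. A family $\mathcal T$ thus uses $|\mathcal T|-1$ variables.

**Definition 1.** A family $\mathcal T$ is *sufficient* on a set of states if the following holds on that set for every link $e$. The values $(b_{T^c})_{T\in\mathcal T}$ determine their own values after a success on $e$, and they determine whether that success is a delivery.

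Two families will occur repeatedly:

$$
\begin{aligned}
\mathcal A&=\{T:\text{every }v\in T\text{ has a path to }d\text{ whose relays are all in }T\},\\
\mathcal B&=\{T:\text{every }v\in T^c\text{ is reached from }s\text{ by a path avoiding }T\}.
\end{aligned}
$$

In this indexing, $\mathcal A$ is the family proposed in [4].

There are two challenges. First, a full relay forgets. A packet that is redundant because a downstream relay also holds it can become useful when that relay is overwritten, and $\mathcal A$ can miss such packets. Second, a lower bound for a network that starts empty must use states that can be both produced and told apart through the links of the network.

## III. Rank Dynamics of Finite-buffer RLNC

A link $(i,j)$ is *forward* across $T$ if $i\in T^c\cup\{s\}$ and $j\in T\cup\{d\}$. It is *backward* if $i\in T$ and $j\in T^c$. Let $\chi_e(T)$ be $1$ if $e$ is forward across $T$, and $0$ otherwise.

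The first lemma puts the three update rules of [4] into one formula.

**Lemma 1** (*Update rule*). After a success on $(i,j)$, whp the new function satisfies $f^+(T)=f(T)$ if the link is not forward across $T$. If it is forward, then

$$f^+(T)=\min\{f(T)+1,\ f(T+i),\ f(T-j)+m_j\}. \tag{2}$$

The second term is omitted if $i=s$, and the third if $j=d$.

*Proof.* See Appendix A.

From now on, the model is the deterministic rule (2). Unrolling it gives a form of the time-expanded min-cut of [3]. For $C\subseteq[n]\times\{0,\dots,L\}$, write $C_t=\{v:(v,t)\in C\}$.

**Lemma 2** (*Cut formula*). After the word $e_1\cdots e_L$ is applied to empty buffers, $f(T)$ is the minimum of

$$\operatorname{cost}(C)=\sum_{t=1}^{L}\Big[\chi_{e_t}(C_{t-1})+m(C_t\setminus C_{t-1})\Big] \tag{3}$$

over all $C$ with $C_L=T$.

*Proof.* By (1) and (2), for every $U$,

$$f^+(T)\le f^+(U)+m(T\setminus U)\le f(U)+\chi_e(U)+m(T\setminus U).$$

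By (2), equality holds throughout for one of $U=T$, $T+i$, $T-j$. Now use induction on $L$, starting from $f\equiv0$. ∎

The next lemma provides words whose effect does not depend on the state. In set operations, a path stands for its set of relays.

**Lemma 3** (*Draining and flushing*).

- For each path $Q$ from a relay to $d$, some word takes every state $f$ to $T\mapsto f(T\cup Q)$. We say that it *drains* $Q$.
- For each $s$–$d$ path $P$, some word takes every state $f$ to $T\mapsto f(T\setminus P)+m(P)$. We say that it *flushes* $P$.

*Proof.* See Appendix A.

Draining paths that cover all relays makes $f$ constant, which is the empty state. Hence every reachable state is recurrent and has positive stationary probability.

**Definition 2.** A set $T$ is *readable* if there are a word and a constant $c$ such that, from every state $f$, the word makes exactly $f(T)-f(\emptyset)+c$ deliveries.

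**Lemma 4.** If $T$ is readable, then so are $T\cup Q$ and $T\setminus P$, for $Q$ and $P$ as in Lemma 3. All members of $\mathcal A\cup\mathcal B$ are readable.

*Proof.* For the first claim, drain $Q$ or flush $P$ before applying the word that reads $T$. The empty set is readable, and each member of $\mathcal A$ is a union of paths $Q$.

Let $T\in\mathcal B$, and treat its relays $v$ in topological order. Suppose that a readable set $X\subseteq T$ contains all relays of $T$ before $v$. Take a path $Q$ from $v$ to $d$. If $Q\subseteq T$, replace $X$ by $X\cup Q$. Otherwise, let $y$ be the first relay of $Q$ outside $T$. Let $P$ go from $s$ to $y$ avoiding $T$ and then follow $Q$, and replace $X$ by $(X\cup Q)\setminus P$. Every relay of $P\cap T$ comes after $v$. So in both cases the new set is readable, lies in $T$, and contains all relays of $T$ up to $v$. ∎

## IV. State Size Reduction in Acyclic Networks

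Call two links adjacent if they have the same tail or the same head. The connected components of this relation are the *link classes*. These are the alternating-walk classes used in digraph theory [7].

**Definition 3.** $\mathcal F$ is the family of all $T\subseteq[n]$ such that no link class consists entirely of links that are backward across $T$.

The family $\mathcal F$ contains $\emptyset$ and $[n]$. It depends only on the graph, and membership can be tested in linear time. In a line network each link is its own class, so $\mathcal F$ gives $n$ variables, as in [2].

**Theorem 1.** For every acyclic network, $\mathcal F$ is sufficient on the set of all states. If $m_v\ge2$ for every relay, then every family that is sufficient on the set of all states contains $\mathcal F$.

*Proof.* See Appendix B.

We always have $\mathcal A\subseteq\mathcal F$. Indeed, if $T\in\mathcal A$, the tail of a backward link also has a link into $T\cup\{d\}$, and the two links are in the same class. The next theorem shows exactly when the smaller family suffices in the setting of [4].

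**Theorem 2.** Consider a layered network with any buffer sizes.

(a) If every relay has one incoming link, then $\mathcal A=\mathcal F$, so $\mathcal A$ is sufficient on all states.

(b) Otherwise, two reachable states have the same values $(b_{T^c})_{T\in\mathcal A}$ but different expected numbers of deliveries over some finite number of epochs. In particular, $\mathcal A$ is not sufficient on the reachable states.

*Proof.* See Appendix C.

As an example, take Network 1 of [4], with common buffer size $m$ and links

$$(s,1),\ (1,2),\ (1,3),\ (2,4),\ (3,4),\ (4,d).$$

Suppose that the relays together hold just one packet $x$ that is new to $d$. In the first state all four relays hold $x$. In the second, only relays 3 and 4 do. Every nonempty member of $\mathcal A$ contains relay 4, so $\mathcal A$ cannot tell the states apart. Now flush $s,1,3,4,d$ and drain $2,4,d$. The first state makes $3m+1$ deliveries and the second makes $3m$.

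For this network, $\mathcal F$ excludes exactly $\{1\}$, $\{1,4\}$, $\{2,3\}$ and $\{1,2,3\}$. It keeps 11 of the 15 variables.

The minimality in Theorem 1 concerns arbitrary buffer contents. Reachable states can obey further, nonlinear relations, and these can give an exponential saving. An *arc* is a set of cyclically consecutive elements of $[n]$, including $\emptyset$ and $[n]$.

**Theorem 3.** Let $n\ge3$, and suppose that every link between relays joins cyclically consecutive elements of $[n]$. The links from $s$, the links to $d$ and the buffer sizes are arbitrary. Then a reachable state is determined by the $n^2-n+1$ variables indexed by arcs. In particular, the arcs are sufficient on the reachable states.

*Proof.* See Appendix D.

For instance, take $n=2k\ge4$ relays $a_i,c_i$, with indices modulo $k$, and links $(s,a_i)$, $(a_i,c_i)$, $(a_i,c_{i+1})$, $(c_i,d)$. This *two-layer ring* is layered. Its family $\mathcal A$ has at least $2^{n/2}$ members and is not sufficient. By Theorem 3, $n^2-n+1$ variables describe its chain exactly.

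## V. Limits of State Size Reduction

We now allow any encoding of the state. Let all buffers have size $m$. Consider deterministic machines that start with the network empty, read the successful links one at a time, and report each delivery. Let $N(m)$ be the least number of states of such a machine.

A description by $D$ variables, each taking $O(m)$ values, gives $N(m)=O(m^D)$. A lower bound on the exponent of $N(m)$ is therefore a lower bound on the number of such variables.

**Theorem 4.** Fix an acyclic network and let $m\to\infty$. The implied constants may depend on the network.

(a) $N(m)\le(m+1)^{|\mathcal F|-1}$.

(b) If $s$ has one outgoing link, then $N(m)=\Omega(m^{|\mathcal B|-1})$.

(c) If $d$ has one incoming link, then $N(m)=\Omega(m^{|\mathcal A|-1})$.

(d) Consider the *star* with $n\ge2$ relays: $s$ links to a relay $u$, which links to each of the other relays, each of which links to $d$. Then $N(m)=\Theta(m^{2^n-2})$. No layered network with $n$ relays in at least two layers has a larger exponent.

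*Proof.* See Appendix E.

Thus, when $d$ has one incoming link, the number of variables proposed in [4] is a lower bound for every description of this kind.

The true requirement can be much larger. The *merge network* has $3k+1$ relays and links $(s,u)$, $(u,a_i)$, $(u,a_i')$, $(a_i,c_i)$, $(a_i',c_i)$, $(c_i,d)$ for $1\le i\le k$. It is layered. Of the eight subsets of each triple $\{a_i,a_i',c_i\}$, five can occur in a member of $\mathcal A$. All but $\{a_i,a_i'\}$ can occur in a member of $\mathcal B$ or $\mathcal F$. Hence

$$|\mathcal A|\le2\cdot5^k,\qquad |\mathcal B|=7^k+1,\qquad |\mathcal F|\le2\cdot7^k.$$

For $k\ge3$, no change of variables can achieve the count of [4], whereas Theorem 1 is within a factor of two of the optimum. Table I collects the examples.

**Table I.** Numbers of variables for networks that start empty.

| Network | Family of [4] | Sufficient (Theorem 1 or 3) | Necessary (Theorem 4) |
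|---|---|---|---|
| Line | $n$ | $n$ | $n$ |
| Star | $2^n-2$ | $2^n-2$ | $2^n-2$ |
| Network 1 of [4] | $7$, not sufficient | $11$ | $7$ |
| Merge network | $<2\cdot5^k$, not sufficient | $<2\cdot7^k$ | $7^k$ |
| Two-layer ring | $\ge2^{n/2}-1$, not sufficient | $n^2-n+1$ | not covered |

The order $n^2$ in Theorem 3 cannot be improved in general. Let $s$ link only to $u$, and join $u$ to $d$ by two disjoint paths with $\ell$ further relays each. The $n=2\ell+1$ relays lie on a path, and $|\mathcal B|-1=(n+1)^2/4$.

Finally, one graph parameter controls both bounds. A link between relays is a *series link* if it is the only link leaving its tail and the only link entering its head. The series links partition the relays into directed paths, possibly single relays, which we call *segments*.

**Corollary 1.** Suppose that $s$ has one outgoing link and $d$ has one incoming link. If there are $p$ segments, then

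$$N(m)=\Omega\big(m^{2^{p/7}-1}\big)\qquad\text{and}\qquad N(m)=O\big(m^{(1+n/p)^p-1}\big).$$

*Proof.* See Appendix F.

In particular, every such network without series links needs exponentially many variables when its buffers are large.

## VI. Conclusion and Future Work

We have identified the smallest family of occupancy variables that describes large-field RLNC in an acyclic network, for arbitrary buffer contents and buffers of at least two packets. We have also determined exactly when the reduction of [4] is valid. For networks that start empty, we obtained a quadratic description for paths and rings, and the exact worst-case exponent for layered networks with at least two relay layers.

The exact growth of $N(m)$ for a general network remains open. Our lower bounds use buffers that are large compared with the network, so the best encoding for small buffers is a separate question.

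## Appendix A: Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Let $E$ be the received packet. If $i=s$ or $f(T+i)>f(T)$, then whp $E\notin\mathcal V(T)+\mathcal V_d$. Otherwise $E$ lies in this space. This settles the case $j=d$. If $j$ is a relay outside $T$, then $f(T)$ does not change.

Let $j\in T$, and work modulo $\mathcal V(T-j)+\mathcal V_d$, which does not change. Let $W$ be the span of the old slots $c_l$ of relay $j$. The new slots $c_l+\beta_lE$ have rank at most

$$\min\{m_j,\ \dim(W+\langle E\rangle)\}.$$

Some $\beta$ attains this bound. If the bound equals $\dim W$, take $\beta=0$. Otherwise, add $E$ to one slot that depends linearly on the others. A suitable minor is therefore a nonzero polynomial in $\beta$ of degree at most $m_j$, and a random $\beta$ attains the bound whp. Adding $f(T-j)$ gives the claim. ∎

*Proof of Lemma 3.* We use only (1) and (2). They imply that no value of $f$ ever decreases.

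Take a list of links that contains no link from $s$, or no link to $d$, and apply the list repeatedly. Either $f([n])$ or $f(\emptyset)$ stays fixed, so by (1) each value can rise by at most $m([n])$. After $2^nm([n])+1$ repetitions, every link of the list therefore leaves $f$ unchanged, whatever the initial state. Call this *saturating* the list.

Let $v_1,\dots,v_k$ be the relays of the path, and let $X$ be any set disjoint from them. Put $X_a=X\cup\{v_a,\dots,v_k\}$ and $X_{k+1}=X$. If $k=0$, the empty word suffices, so assume $k\ge1$.

*Draining.* Saturate the links of $Q$. Since $(v_k,d)$ leaves $f$ unchanged, $f(X_k)=f(X_{k+1})$. Suppose that $a\ge2$ and $f(X_a)=f(X_{a+1})$. For the link $(v_{a-1},v_a)$ and the set $X_a$, the first and third terms of (2) exceed $f(X_a)$. Hence $f(X_{a-1})=f(X_a)$.

It follows that $f$ is constant on the sets between $X$ and $X\cup Q$. The value $f(X\cup Q)$ has not changed, since no link of $Q$ is forward across that set. This proves the first claim.

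*Flushing.* Saturate the links of $P$ except the last. The value $f(X)$ does not change. The link $(s,v_1)$ gives $f(X_1)=f(X_2)+m_{v_1}$. If $f(X_{a-1})>f(X_a)$, then the link $(v_{a-1},v_a)$ gives $f(X_a)=f(X_{a+1})+m_{v_a}$. By induction, $f(X\cup P)=f(X)+m(P)$. Now drain $v_1,\dots,v_k,d$. ∎

## Appendix B: Proof of Theorem 1

If $(i,j)$ is forward across $T$, a *move* replaces $T$ by $T+i$ (when $i\ne s$) or by $T-j$ (when $j\ne d$). These are the sets that occur in (2).

**Step 1: $\mathcal F$ is closed under moves.** When $i$ is added, every link that becomes backward has tail $i$. When $j$ is removed, every such link has head $j$. In both cases these links are in the class of $(i,j)$, and $(i,j)$ itself is not backward after the move. So no class becomes entirely backward.

Consequently, (2) updates the restriction of $f$ to $\mathcal F$ using only that restriction. The rule commutes with adding constants, and $\emptyset,[n]\in\mathcal F$. This proves sufficiency.

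**Step 2: every $T\in\mathcal F$ is obtained from $\emptyset$ by moves.** We use induction on $|T|$. If $v\in T$ has no in-neighbor in $T$, then removing $v$ creates no backward link, so $T-v\in\mathcal F$. It suffices to find such a $v$ for which moves lead from $T-v$ to $T$.

*Case 1: some relay of $T$ has a link into $T\cup\{d\}$.* Let $v$ be the first such relay in topological order. It has no in-neighbor in $T$. Its link into $T\cup\{d\}$ is forward across $T-v$, so one move adds $v$.

*Case 2: every link with tail in $T$ is backward.* Then no link joins two relays of $T$. Take a class that contains a link with tail in $T$. It also contains a link that is not backward, whose tail must lie outside $T$. Since the class is connected, it contains two links $(v,y_1)$ and $(x,y_1)$ with $v\in T$ and $x\in T^c\cup\{s\}$. Here $y_1\in T^c$, because $(v,y_1)$ is backward.

Follow a path from $y_1$ towards $d$ until it first meets $T\cup\{d\}$, say $y_1,\dots,y_k,z$. By acyclicity, $z\ne v$ and $x\notin\{y_1,\dots,y_k\}$. Starting from $T-v$, add $y_k,\dots,y_1$ in turn, using the links of this path. Add $v$ using $(v,y_1)$. Then remove $y_1$ using $(x,y_1)$, and remove $y_2,\dots,y_k$ in turn using the path. The result is $T$.

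**Step 3: a sufficient family contains $\emptyset$ and is closed under moves.** Let all $m_v\ge2$, and let $\mathcal T$ be sufficient on all states.

Give every relay the same nonzero packet. Compare the state in which $d$ has this packet with the state in which it does not. Their variables differ only at $T=\emptyset$. A link from a relay to $d$ makes a delivery in just one of them. Hence $\emptyset\in\mathcal T$.

Since $\emptyset,[n]\in\mathcal T$, Definition 1 now implies that, for every link,

$$f=g\text{ on }\mathcal T\quad\Longrightarrow\quad f^+=g^+\text{ on }\mathcal T. \tag{4}$$

Suppose that a move along $(i,j)$ takes $T\in\mathcal T$ to $U\notin\mathcal T$. Then $U\ne\emptyset$. Put $h(X)=\min\{|X|,|U|\}$. Let $h'$ agree with $h$, except that $h'(U)=|U|-1$.

Over a large field, both functions are realized with one vector per relay and $\mathcal V_d=0$. For $h$, take vectors in general position in dimension $|U|$. For $h'$, take the vectors of $U$ in general position inside a hyperplane, and the others in general position in the whole space.

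*Case 1: $U=T+i$.* Take $f=h$ and $g=h'$. Then $g^+(T)=|T|$. The third term of (2), if present, is $|T|-1+m_j\ge|T|+1$. Hence $f^+(T)=|T|+1$.

*Case 2: $U=T-j$.* Give each relay $v$ another $m_v-1$ vectors, all independent of everything else. This realizes

$$f(X)=h(X)+m(X)-|X|,\qquad g(X)=h'(X)+m(X)-|X|.$$

We have $g(U)+m_j=g(T)$, so $g^+(T)=g(T)=f(T)$. On the other hand, $f(U)+m_j=f(T)+1$. If $i\ne s$, then also $f(T+i)=f(T)+m_i-1\ge f(T)+1$. Hence $f^+(T)=f(T)+1$.

In both cases $f$ and $g$ differ only at $U$, which contradicts (4). So $\mathcal T$ is closed under moves, and Step 2 gives $\mathcal F\subseteq\mathcal T$. ∎

## Appendix C: Proof of Theorem 2

**(a)** Let $T\in\mathcal F$, and let $v\in T$ have no link to $d$. The heads of its outgoing links have in-degree one, so these links form a class. One of them is not backward, and so it leads into $T$. Repeating this gives a path from $v$ to $d$ through $T$. Thus $\mathcal F\subseteq\mathcal A$, and the reverse inclusion always holds.

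**(b)** Let relay $j$ have distinct in-neighbors $a$ and $a'$. They lie in the same layer. They are relays, since $s$ is alone in its layer. Fix a path $Q$ from $j$ to $d$. Let $P$ and $P'$ be $s$–$d$ paths that enter $j$ from $a$ and $a'$, respectively, and then follow $Q$. A path meets each layer at most once, so $a'\notin P$ and $a\notin P'$.

For $W\subseteq[n]$, let $\rho_W(T)$ be $1$ if $T\cap W\ne\emptyset$, and $0$ otherwise. By (2), a link from a relay of $W$ to a relay $v$ takes $\rho_W$ to $\rho_{W+v}$. By Lemma 3, flushing $P$ takes $\rho_W$ to $\rho_{W\setminus P}$, up to a constant.

We first reach a state $\rho_W$ with $a,a'\in W$.

*Case 1: $P$ and $P'$ share a relay before $j$.* Send one source packet to that relay, and forward it to both $a$ and $a'$.

*Case 2: they share no such relay.* Send a source packet $x$ along $P$ to $j$, and a second source packet $x'$ along $P'$ to $j$. Then use each link of $Q$ once, in order. Whp, $d$ receives $\alpha x+\alpha'x'$ with $\alpha\alpha'\ne0$. Modulo this packet, all buffers lie in a one-dimensional space, and the buffers of $a$ and $a'$ are nonzero.

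By further forwarding, we may assume that $W$ contains every relay downstream of any of its members. This is the first state.

For the second state, flush $P$. Then use $(a',j)$, followed by the links of $Q$ except the last. The result is $\rho_{W'}$, where $W'=W\setminus(P\setminus Q)$. Note that $a\notin W'$.

Let $T\in\mathcal A$ meet $W$. Following a path through $T$ to $d$, we find a relay in $T\cap W\cap H_1$. This relay is in $W'$, since $P\setminus Q$ avoids $H_1$. So $\rho_W=\rho_{W'}$ on $\mathcal A$, and the tracked variables agree.

However, $\{a\}=(Q+a)\setminus P'$ is readable by Lemma 4, and $\rho_W(\{a\})=1$ while $\rho_{W'}(\{a\})=0$. Some word, of length $L$ say, therefore makes one more delivery from $\rho_W$ than from $\rho_{W'}$.

No word makes fewer deliveries from $\rho_W$. Indeed, $\rho_W\ge\rho_{W'}$ with equality at $\emptyset$, and (2) is monotone in $f$. Since every word has positive probability, the expected numbers of deliveries in $L$ epochs differ. ∎

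## Appendix D: Proof of Theorem 3

A *run* of a set is a maximal arc contained in it. Suppose that $T$ is not an arc. Then $T$ and $T^c$ have the same number $k\ge2$ of runs. We claim that $f(T)$ is the least of the quantities

$$f(T_1)+f(T_2)-f(\emptyset)\qquad\text{and}\qquad f(T\cup S_1)+f(T\cup S_2)-f([n]). \tag{5}$$

Here $(T_1,T_2)$ ranges over the partitions of $T$ into two nonempty unions of runs, and $(S_1,S_2)$ ranges over such partitions of $T^c$. Every set in (5) has fewer than $k$ runs, so the theorem follows from the claim by induction.

By submodularity, each quantity in (5) is at least $f(T)$. It remains to find one that is at most $f(T)$.

Fix a word of length $L$ that produces $f$. Form a grid on $[n]\times\{0,\dots,L\}$ by joining $(v,t)$ to $(v,t+1)$ and to $(v+1,t)$, with $v+1$ taken cyclically. Draw it in the plane as concentric cycles, with $t=L$ outermost.

The cost (3) is a sum of terms, each depending on one grid point or on two adjacent points. Each two-point term is a nonnegative multiple of the indicator of an event $\{x\notin C,\ y\in C\}$. In particular, the cost is submodular.

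Let $C$ be a minimizer for $T$ in Lemma 2. Choose $v_1,v_2,v_3,v_4$ in cyclic order, with $v_1,v_3\in T$ and $v_2,v_4\notin T$. By planarity, a grid path from $(v_1,L)$ to $(v_3,L)$ meets every grid path from $(v_2,L)$ to $(v_4,L)$. So one of the following cases holds.

*Case 1: $(v_1,L)$ and $(v_3,L)$ are not connected within $C$.* Let $C^1$ be the component of $C$ containing $(v_1,L)$, and let $C^2=C\setminus C^1$. Their slices at time $L$ give a partition $(T_1,T_2)$ as in (5).

Let $Z$ be a minimizer for $\emptyset$. The set $Z\cup C$ has final slice $T$, so it costs at least as much as $C$. By submodularity, $Z\cap C$ is then also a minimizer for $\emptyset$. We may thus assume $Z\subseteq C$.

No term of the cost involves both a point of $C^1$ and a point of $C^2$. Comparing term by term gives

$$\operatorname{cost}(C)+\operatorname{cost}(Z)=\operatorname{cost}(Z\cup C^1)+\operatorname{cost}(Z\cup C^2).$$

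Hence $f(T)+f(\emptyset)\ge f(T_1)+f(T_2)$.

*Case 2: $(v_2,L)$ and $(v_4,L)$ are not connected within the complement of $C$.* Split the complement into the component $D^1$ containing $(v_2,L)$ and the rest, $D^2$. Their final slices give a partition $(S_1,S_2)$. As in Case 1, submodularity provides a minimizer $Z\supseteq C$ for $[n]$, and

$$\operatorname{cost}(C)+\operatorname{cost}(Z)=\operatorname{cost}(Z\setminus D^1)+\operatorname{cost}(Z\setminus D^2).$$

Hence $f(T)+f([n])\ge f(T\cup S_2)+f(T\cup S_1)$. ∎

## Appendix E: Proof of Theorem 4

**(a)** By Appendix B, the moves connect $\mathcal F$, so they contain a spanning tree of $\mathcal F$. By (1), the difference of $f$ along each tree edge has at most $m+1$ possible values. These $|\mathcal F|-1$ differences determine the tracked variables, and Theorem 1 applies.

For the lower bounds, suppose that two words give different values of $f(T)-f(\emptyset)$ for a readable set $T$. They must then lead to different states of any correct machine. So it suffices to count reachable vectors of such values.

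**(b)** We make the network produce a sum of truncated weight functions, a device familiar from submodular optimization [8].

Let $(s,u)$ be the source link. List the other links as $e_1,\dots,e_r$, in topological order of their tails, and give $e_h$ the weight $2^{r-h}$. For $u\notin U$, let $w(U)$ be the total weight of the links that are forward across $U$. The only member of $\mathcal B$ containing $u$ is $[n]$. The other members have two properties.

*First, if $T\in\mathcal B$, $T\subseteq U$ and $u\notin U$, then $w(U)\ge w(T)$.* Suppose $U\ne T$, and let $v$ be the first relay of $U\setminus T$ in topological order. On a path from $s$ to $v$ avoiding $T$, the predecessor $x$ of $v$ is a relay outside $U$. So $(x,v)$ is forward across $U$ but not across $T$. Every link that is forward across $T$ but not across $U$ has its tail in $U\setminus T$, and hence comes after $(x,v)$ in the list. These links together weigh less than $(x,v)$.

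*Second, the values $w(T)$ are positive and distinct.* They are positive because $u$ has a path to $d$. The binary expansion of $w(T)$ determines the forward links. These determine $T$, since $T^c$ is the set of relays reached from $s$ without using a forward link.

List these members as $T_1=\emptyset,T_2,\dots,T_K$, with weights $w_1<\dots<w_K$, where $K=|\mathcal B|-1$. Put $T_{K+1}=[n]$ and $w_{K+1}=w_K+1$.

A *phase of type $l$* uses $(s,u)$ exactly $w_l$ times. It then uses $e_1,\dots,e_r$ in order, each as many times as its weight. Starting from empty buffers, apply $x_l$ phases of type $l$, for $l=2,\dots,K+1$ in this order. We claim that if the total length $L$ is at most $m$, then

$$f(T_k)=\sum_{l=2}^{K+1}x_l\min\{w_l,w_k\},\qquad 1\le k\le K+1. \tag{6}$$

For the upper bound, use Lemma 2 with the slice $[n]$ during the phases of type at most $k$, and the slice $T_k$ afterwards.

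For the lower bound, note that a constant sequence of slices costs at most $L\le m$. A sequence with some $C_t\not\subseteq C_{t-1}$ costs at least $m$. So some minimizer satisfies $C_0\supseteq\dots\supseteq C_L=T_k$.

Fix a phase of type $l$. Let $\tau_v$ be the time just before relay $v$ first transmits in this phase, and put

$$U=\{v:v\in C_{\tau_v}\}\supseteq T_k.$$

Within the phase, each relay receives all its packets before it transmits. The slices decrease with time. Hence a relay of $U$ is in the slice at each of its receptions, and a relay outside $U$ is outside the slice at each of its transmissions. Every use of a link that is forward across $U$ is therefore charged in (3).

If $u\in U$, the phase costs at least $w_l$. Otherwise, it costs at least $w(U)\ge w_k$. Summing over the phases proves (6).

From (6),

$$f(T_{k+1})-f(T_k)=(w_{k+1}-w_k)\sum_{l>k}x_l,\qquad 1\le k\le K.$$

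These differences determine all $K$ parameters $x_l$. Each parameter may range independently over $0,\dots,\lfloor cm\rfloor$, where $c>0$ depends only on the network. All the sets $T_k$ are readable by Lemma 4, so $N(m)=\Omega(m^K)$.

**(c)** We exchange packets with empty slots, in the spirit of the customer–hole duality for queues [9]. Put

$$f^*(T)=f(T^c)+m(T).$$

This function satisfies (1). Reverse all links and exchange $s$ with $d$. A link $(i,j)$ is forward across $T^c$ exactly when $(j,i)$ is forward across $T$ in the reversed network. In that case, (2) becomes

$$(f^*)^+(T)=\min\{f^*(T)+1,\ f^*(T+j),\ f^*(T-i)+m_i\},$$

with the corresponding terms omitted at $s$ and $d$. So $f^*$ follows the update rule of the reversed network.

The proof of Lemma 3 used only (1) and (2). We can therefore make $f^*$ constant by draining all relays of the reversed network, and then apply the words of part (b) for that network. Its family $\mathcal B$ consists of the complements of the members of $\mathcal A$. This produces $\Omega(m^{|\mathcal A|-1})$ reachable states whose restrictions to $\mathcal A$ are distinct up to constants. All members of $\mathcal A$ are readable, which proves (c).

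**(d)** In a layered network with at least two relay layers, let $T$ be the relay layer next to $s$. The links leaving $T$ form a nonempty union of classes, and all are backward. So $T\notin\mathcal F$, and part (a) gives $N(m)=O(m^{2^n-2})$.

In the star, number the relays other than $u$ as $1,\dots,n-1$, and call them leaves. For a nonempty set $X$ of leaves, put $w(X)=\sum_{i\in X}2^{i-1}$. These weights run through $1,\dots,K$, where $K=2^{n-1}-1$. Both $X$ and $X+u$ are in $\mathcal A$, so both are readable.

We use no link to $d$, and at most $m$ transmissions to leaves in total. Then $f(\emptyset)=0$, and for a link to a leaf the third term of (2) is never smaller than the first. Consequently, $y_X=f(X+u)-f(X)$ behaves as a queue of capacity $m$:

- A success on $(s,u)$ replaces $y_X$ by $\min\{y_X+1,m\}$.
- A success on $(u,i)$ with $i\in X$ and $y_X>0$ lowers $y_X$ by one and raises $f(X)$ by one.
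- Nothing else changes $y_X$ or $f(X)$.

A *sweep* uses each link $(u,i)$ exactly $2^{i-1}$ times, so it offers $w(X)$ services to queue $X$. Apply three stages to empty buffers.

1. For $k=1,\dots,K$ in order, repeat $x_k$ times: $k$ source transmissions, then a sweep.
2. Make $m$ source transmissions.
3. For $k=K-1,\dots,0$ in order, repeat $z_k$ times: a sweep, then $k$ source transmissions.

Let all $x_k$ and $z_k$ be at most $cm$, with $c>0$ so small that stages 1 and 3 together have length at most $m$. Fix $X$ and write $w=w(X)$.

In stage 1 the queue never overflows. A repetition with $k\le w$ starts and ends with an empty queue and serves $k$ packets. A repetition with $k>w$ serves $w$ packets.

Stage 2 fills the queue, and no service in stage 3 finds it empty. In stage 3, a repetition with $k\ge w$ leaves the queue full, and one with $k<w$ lowers it by $w-k$. At the end,

$$m-y_X=\sum_{k=0}^{K-1}z_k\max\{w-k,0\},\qquad f(X)=\sum_{k=1}^{K}x_k\min\{k,w\}+w\sum_{k=0}^{K-1}z_k.$$

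As $w$ runs through $1,\dots,K$, the first equations form a triangular system that determines all $z_k$. The second equations then determine all $x_k$ by taking differences. There are $2K=2^n-2$ free parameters, so $N(m)=\Omega(m^{2^n-2})$. ∎

## Appendix F: Proof of Corollary 1

A series link is a class by itself, so a member of $\mathcal F$ meets each segment in a final portion of it. If the segments have $\ell_1,\dots,\ell_p$ relays, then

$$|\mathcal F|\le\prod_{i=1}^p(\ell_i+1)\le(1+n/p)^p.$$

The upper bound follows from Theorem 4(a).

For the lower bound, put $\lambda=\log_2\max\{|\mathcal A|,|\mathcal B|\}$. By Theorem 4(b) and (c), it suffices to show that $p\le7\lambda$.

Call $R\subseteq[n]$ *spare* if every relay has an in-neighbor outside $R$, possibly $s$. Every subset of a spare set is in $\mathcal B$, so a spare set has at most $\lambda$ members. Let $\mu$ be the number of relays of in-degree at least two, and let $\nu$ be the number of out-degree at least two.

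We bound $\mu$ by the covering argument of Daligault and Thomassé [10]. For each relay, select two of its in-neighbors, or its only one. Discard the selections that contain $s$. Consider the quantity

$$(\text{number of relays})+2\,(\text{number of singleton selections})+(\text{number of pair selections}),$$

which is at most $3n-\mu$. While selections remain, proceed as follows.

- If some relay forms a singleton or lies in two selections, mark it, and delete it together with all selections containing it.
- Otherwise, the selections are disjoint pairs. Mark one member of a pair, and delete the pair and both its members.

Each step lowers the quantity by at least three, so at most $n-\mu/3$ relays are marked. Every selection contains $s$ or a marked relay, so the unmarked relays form a spare set. Hence $\mu\le3\lambda$. Reversing the network gives $\nu\le3\lambda$.

Exactly $p-\nu$ segments end at a relay of out-degree one. The link leaving such an end is not a series link, so it leads to $d$ or to a relay of in-degree at least two. Take the set of these ends. For each of the $\mu$ relays of in-degree at least two, choose one in-neighbor and delete it from the set if present. What remains is spare, so $p-\nu-\mu\le\lambda$. Therefore $p\le7\lambda$. ∎
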